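# The Asymptotic Rate–Server Tradeoff of Scalar Linear Distributed Computing, for Complex Demands and for Random Demands over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user requests $L$ linear combinations of $K$ subfunctions. Server $n$, one of $N$, can compute $M_n$ subfunctions and send $\gamma_n$ linear combinations of them, without subpacketization. Namboodiri, Peter, Malak and Elia gave schemes that trade rate against the number of identical servers. They placed these within a factor of nine of a bound that ignores $N$, and left heterogeneous servers open.

We show that both questions are governed by a cutting problem. Give server $n$ a rod of length $\gamma_n(L+M_n-\gamma_n)$, and cut it into $M_n$ pieces with integer lengths between $\gamma_n$ and $L$. Let $B$ be the largest number of bins that the pieces can fill to length at least $L$. For fixed $L$, bounded $M_n$ and $N\to\infty$, the largest feasible $K$ is $(1+o(1))B$. This holds for worst-case demands over $\mathbb C$, and for random demands over $\mathbb R$, $\mathbb C$ and sufficiently large finite fields. For worst-case demands, we show that it can fail over arbitrarily large prime fields.

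For identical servers, this gives the exact asymptotic tradeoff in the same settings. As $\max\{L,M\}$ grows, time-sharing among the earlier schemes is guaranteed a fraction $(16+4\sqrt7)/27-o(1)\approx0.9846$ of the optimal number of datasets. This constant is sharp.

**Index Terms.** Coded distributed computation, linearly separable functions, heterogeneous servers, bin covering, sparse matrix factorization.

## I. Introduction

A distributed computation consumes the computing power of each server, the bandwidth from the servers to the user, and the servers themselves. In the linearly separable problem of Namboodiri, Peter, Malak and Elia [1], these resources are measured by the number $M$ of subfunctions per server, the total number $R$ of transmissions, and the number $N$ of servers. The user wants $L$ linear combinations of $K$ subfunctions, and tasks are assigned after the demand is known.

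The two ends of the tradeoff are easy to describe, up to rounding. With $N=K/M$ servers, the tasks are disjoint and the rate is $\min\{K,LK/M\}$. With one server per transmission, the nullspace scheme of [1] has rate $LK/(L+M-1)$. Theorem 7 of [1] interpolates between them. For each $\gamma\le\min\{L,M\}$, it handles a block of $L+M-\gamma$ datasets with $\lceil L/\gamma\rceil$ servers and $L$ transmissions.

We ask how far this curve can be improved. To answer, we determine asymptotically how many datasets a large collection of servers can handle when their computing and communication budgets differ. Throughout, coding is linear and there is no subpacketization, as in [1].

### A. Related Works

The closest work is [1]. Its lower bounds do not involve $N$, and its Section V puts the above curve within a factor of nine of one of them, for large fields. Heterogeneous servers are among its open problems. The sequel [2] counts degrees of freedom and obtains, for one user, $R\ge LK/(L+M-1)$ over $\mathbb R$ and as the field size grows. That bound is also independent of $N$. Our converse refines this count.

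Other studies constrain the assignment. Wan, Sun, Ji and Caire [3] treat random demands and stragglers using cyclic assignments. Zhang et al. [4] give bounds, matching in some regimes, for a heterogeneous assignment that is prescribed in advance. Khalesi and Elia [5] minimize the number of servers under a disjoint-support assumption. Here we optimize over all assignments.

Our cutting problem combines bin covering [6] with a lower bound on piece sizes, as in the muffin problem [7]. The proofs borrow three ideas: combinatorial certificates for the rank of a Jacobian [8], the tracking of Wronskian roots in limit linear series [9], and the layered graphs of spatial coupling [10].

### B. Contributions

- Theorem 1 shows that $(1-o(1))B$ datasets can be served, for fixed $L$, bounded $M_n$ and $N\to\infty$. It covers every complex demand, and random demands over $\mathbb R$, $\mathbb C$ or any finite field.
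- Theorem 2 shows that more than $B$ datasets cannot be served, apart from exceptional demands, over $\mathbb R$, $\mathbb C$ or a sufficiently large finite field. It holds for every finite system.
- Theorem 3 shows that the worst-case part of Theorem 1 does not extend to finite fields. For a system with two kinds of servers, there are arbitrarily large prime fields over which the worst demand is harder, by a constant factor, than every complex demand.
- Theorems 4 and 5 treat identical servers. For worst-case complex demands, or random demands over large fields, a point of [1, Theorem 7] is asymptotically optimal exactly when $\gamma\mid L$. We also find the sharp limiting constant for the loss of the whole time-shared curve.

### C. Organization

Section II gives the model and the cutting problem. Section III contains the schemes, and Section IV the converses. Section V derives the tradeoff for identical servers.

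### D. Notations and Definitions

We write $[n]=\{1,\dots,n\}$, and $\mathbf d_k$ for column $k$ of $\mathbf D$. The Grassmannian $\mathrm{Gr}(\gamma,L)$ consists of the $\gamma$-dimensional subspaces of an $L$-dimensional space. Graphs may have parallel edges. A *cover of degree $c$* maps $c$-to-one onto a graph and is bijective on the edges at each vertex. Covers inherit all vertex and edge labels.

## II. System Model and Problem Formulation

Let $\mathbb F$ be $\mathbb F_q$, $\mathbb R$ or $\mathbb C$. A *system* is a list $\mathcal S=((M_n,\gamma_n))_{n\in[N]}$, and $\gamma_n$ is the *load* of server $n$.

*Demand phase:* The user announces $\mathbf D\in\mathbb F^{L\times K}$. It wants $\mathbf D[f_1(W_1),\dots,f_K(W_K)]^\top$, where $W_1,\dots,W_K$ are the datasets.

*Computing phase:* Server $n$ evaluates the subfunctions in a set $\mathcal M_n\subseteq[K]$ of size at most $M_n$. This set may depend on $\mathbf D$.

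*Communication phase:* Server $n$ sends $\gamma_n$ linear combinations of its results, and the user decodes linearly.

We say that $\mathcal S$ *serves* $\mathbf D$ if this is possible. That is, $\mathbf D=\sum_n\mathbf C_n\mathbf A_n$, where $\mathbf C_n\in\mathbb F^{L\times\gamma_n}$, and $\mathbf A_n\in\mathbb F^{\gamma_n\times K}$ vanishes outside the columns $\mathcal M_n$. Each term has rank at most $\min\{L,M_n\}$, so we assume $1\le\gamma_n\le\min\{L,M_n\}$. An equivalent condition is that there are subspaces $U_n\in\mathrm{Gr}(\gamma_n,L)$ with
$$
\mathbf d_k\in\sum_{n:\,k\in\mathcal M_n}U_n\qquad\text{for all }k\in[K]. \tag{1}
$$

Let $K^*(\mathcal S)$ be the largest $K$ for which every demand is served. For $K\ge L$ it suffices to consider full-rank demands, because the row space of any demand lies in that of a full-rank one. A *random demand* has i.i.d. entries, uniform over $\mathbb F_q$ or standard Gaussian over $\mathbb R$ or $\mathbb C$.

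**Definition 1 (Cutting number).** Server $n$ has a rod of length $\gamma_n(L+M_n-\gamma_n)$. A *cutting* divides each rod $n$ into exactly $M_n$ pieces with integer lengths in $[\gamma_n,L]$. A *bin* is a set of pieces of total length at least $L$. The cutting number $B(\mathcal S)$ is the maximum number of disjoint bins over all cuttings.

Cuttings exist, because the rod length lies between $\gamma_nM_n$ and $LM_n$.

**Example 1.** Let $L=5$ and $(M_n,\gamma_n)=(12,2)$ for all $n$. Each rod has length 30. Cutting it into six 3's and six 2's gives $B=6N$.

Total length does not always determine $B$. If $(M_n,\gamma_n)=(M,L-1)$, every rod must yield $L-1$ pieces of length $L$ and $M-L+1$ pieces of length $L-1$. Thus $B=\lfloor N(M+L-1)/2\rfloor$. For $M\gg L\gg1$, about half the length is wasted.

We will use an equivalent description. Consider a bipartite graph between servers and datasets. Let $\gamma(k)$ be the sum of the server loads over the edges at dataset $k$, and put $\delta_k=\max\{0,L-\gamma(k)\}$. A *charging* gives each edge $f$ a real number $e_f\ge0$ such that
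$$
\sum_{f\ni k}e_f=\delta_k\ \text{ for each dataset }k,\qquad
\sum_{f\ni n}e_f\le\gamma_n(L-\gamma_n)\ \text{ for each server }n. \tag{2}
$$
Informally, dataset $k$ imposes $\delta_k$ equations, and $U_n$ has $\gamma_n(L-\gamma_n)$ parameters with which to satisfy them. Note that $e_f\le L-\gamma_n$ for $f\ni n$. An edge is *charged* if $e_f>0$.

**Lemma 1.** We have $B(\mathcal S)\ge K$ if and only if some graph with $K$ datasets, in which each server $n$ has degree at most $M_n$, has a charging. The charges can be chosen to be integers, with the charged edges forming a forest. From such a graph one obtains a bin for each dataset, with one piece for each edge at that dataset.

*Proof.* Given $K$ bins, make each bin a dataset and each of its pieces an edge. Give a piece of length $p$ from rod $n$ the charge $p-\gamma_n$. The server constraints hold, and dataset $k$ receives at least $\delta_k$. Reduce the charges to obtain equality.

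The chargings of a graph form a polytope with a totally unimodular constraint matrix, so its vertices are integral [11]. At a vertex the charged edges contain no cycle, since otherwise we could alternately add and subtract a small amount around it.

Given an integer charging, let edge $f$ at server $n$ be a piece of length $\gamma_n+e_f$. Add pieces of length $\gamma_n$ until there are $M_n$. By (2), their total is at most the rod length. Lengthen pieces, up to length $L$, until the rod is used up. ∎

## III. Achievability

**Theorem 1.** Fix $L$, $M$ and $\varepsilon\in(0,1)$. Let $\mathcal S$ have $N$ servers, all with $M_n\le M$, and let $K\le(1-\varepsilon)B(\mathcal S)$.

(a) Over $\mathbb R$, $\mathbb C$ or $\mathbb F_q$, a random demand is served with probability tending to one as $N\to\infty$. The convergence is uniform in $\mathcal S$ and $q$.

(b) Over $\mathbb C$, every demand is served if $N\ge N_0(L,M,\varepsilon)$.

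*Proof.* We first reduce to many copies of one system. Take an optimal cutting whose bins are minimal under inclusion. Record the number of rods with each type and cut, the number of bins with each list of piece lengths, and the number of unused pieces of each length. These finitely many numbers satisfy $L$ homogeneous *balance equations*: for each length, the pieces produced equal the pieces used plus those left over.

By Gordan's lemma, the nonnegative integer solutions of these equations form a finitely generated monoid [11]. Thus $\mathcal S$ is a union of $t_i$ copies of systems $\mathcal S_i$ from a finite list depending only on $L$ and $M$, and $B(\mathcal S)\le\sum_it_iB(\mathcal S_i)$. Discarding the terms with $t_i\le\sqrt N$ loses $O(\sqrt N)$ bins, whereas $B(\mathcal S)\ge\lfloor N/L\rfloor$.

After halving $\varepsilon$, it therefore suffices to consider $t\to\infty$ copies of a fixed system $\mathcal S_0$, with $K\le(1-\varepsilon)tB_0$ and $B_0=B(\mathcal S_0)\ge1$. Let $G_0$ be a graph for $\mathcal S_0$ with $B_0$ datasets and an integer forest charging, as in Lemma 1. Subsections A and B prove (a) and (b).

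### A. A Scheme for Random Demands

A graph specifies a task assignment, and hence a quadratic map $\Phi:(\mathbf C_n,\mathbf A_n)_n\mapsto\sum_n\mathbf C_n\mathbf A_n$. Its image is the set of demands served with that assignment. A charging does not by itself make this image large, so we pass to a cover.

**Lemma 2.** Every graph with an integer charging has a finite cover with the following property. Let $K'$ be the number of datasets in the cover. Over every field with more than $LK'$ elements, the differential of $\Phi$ is surjective at some point.

*Proof.* For each server, choose $Q_n\subseteq[L]$ of size $\gamma_n$. List $[L]\setminus Q_n$ cyclically $\gamma_n$ times, and hand out consecutive runs $E_f$ of length $e_f$ to the edges at $n$. Each run has distinct entries, and each index occurs in at most $\gamma_n$ runs.

At a dataset, the sizes $|Q_n\cup E_f|$ sum to at least $L$. We can therefore choose permutations $\sigma_f$ of $[L]$ so that, at every dataset, the sets $\sigma_f(Q_n\cup E_f)$ cover $[L]$.

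Form the cover with vertices $(v,\pi)$, where $\pi\in S_L$. For each edge $f$ between $k$ and $n$, join $(k,\pi)$ to $(n,\pi\sigma_f)$. Give server $(n,\tau)$ the set $\tau Q_n$, and give its edges the sets $\tau E_f$. Reusing the notation on the cover, the sets $Q_n\cup E_f$ themselves now cover $[L]$ at every dataset.

Let the columns of $\mathbf C_n$ be the unit vectors indexed by $Q_n$. The differential is
$$
(\mathbf C_n',\mathbf A_n')_n\longmapsto\sum_n\mathbf C_n\mathbf A_n'+\sum_n\mathbf C_n'\mathbf A_n .
$$
The first sum controls, independently, every entry $(\ell,k)$ such that $\ell\in Q_n$ for some neighbor $n$ of $k$.

Fix $\ell$, and let $\mathcal K_\ell$ be the set of remaining datasets. Each has an edge $f$ with $\ell\in E_f$, and server $n$ has at most $\gamma_n$ such edges. Hence $\mathcal K_\ell$ can be matched to distinct rows of $\mathbf A=[\mathbf A_1;\mathbf A_2;\dots]$ through free entries. The corresponding minor is a nonzero polynomial in those entries.

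The product of these $L$ minors has degree at most $LK'$, so it is nonzero for some $\mathbf A$. For that choice, row $\ell$ of the second sum can take any values on $\mathcal K_\ell$, independently for each $\ell$. ∎

Apply Lemma 2 to $G_0$. The cover uses $c$ copies of $\mathcal S_0$ and has $K_0=cB_0$ datasets. Call a $K_0$-tuple of columns *good* if this cover serves it. Zero columns cost nothing, so we may condition every column on being nonzero.

A random tuple is good with probability at least some $\beta>0$ that does not depend on $q$. Over $\mathbb R$ and $\mathbb C$, this holds because the image of $\Phi$ contains an open set.

Over $\mathbb F_q$ with $q>m:=LK_0$, freeze all but $m$ variables so that the Jacobian determinant is a nonzero polynomial. Its degree is at most $m$, so it is nonzero at a fraction at least $1-m/q$ of the points. By Bézout's theorem, a fiber contains at most $2^m$ such points. The probability of a good tuple is thus at least $2^{-m}(1-m/q)-K_0/q$. This handles all large $q$. For the finitely many others, it suffices that a tuple of equal columns is good.

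Now split the columns into consecutive tuples and serve the good ones. Put the $i$-th columns of the rejected tuples into a new list, for each $i\in[K_0]$, and repeat on each list.

Goodness depends only on the lines spanned by the columns. It is invariant under $GL_L(\mathbb F_q)$, the orthogonal group or the unitary group, according to the field. This group is transitive on lines and preserves their distribution. Each line of a rejected tuple is therefore still uniform. So, given its length, each new list consists of i.i.d. uniform lines.

By induction, the expected number of columns left after $h$ rounds is at most $(1-\beta)^hK+hK_0^h$. Apply Markov's inequality, letting first $t\to\infty$ and then $h\to\infty$. With probability tending to one, at most $\varepsilon t$ columns remain. The good tuples use at most $cK/K_0\le(1-\varepsilon)t$ copies of $\mathcal S_0$, so each remaining subfunction can be forwarded by an unused server. This proves (a).

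### B. A Scheme for All Complex Demands

The columns of a worst-case demand may lie on a curve, so a scheme for generic tuples is not enough. We build an assignment that works for generic tuples on every irreducible variety.

*Step 1: Layering.* Choose $h$ with $h/(h+1)\ge1-\varepsilon/2$. Put a copy of the servers of $G_0$ in each of the layers $0,\dots,h$, and a copy of its datasets in each of the layers $1,\dots,h$. A charged edge of $G_0$ joins its dataset in layer $i$ to its server in layer $i$. An uncharged edge joins that dataset to the server in layer $i-1$. The degree bounds and (2) still hold. Call these vertices *genuine*.

*Step 2: Using all parameters.* For each unit of slack in the constraint (2) at server $n$, attach an auxiliary dataset to $n$, in the same layer, by an edge of charge 1.

If $\gamma'=L-\gamma_n-1$ is positive, also join this dataset by an uncharged edge to a new auxiliary server of load $\gamma'$. Give that server $\gamma'$ auxiliary datasets of its own, each with charge $L-\gamma'$. Put that server and its own datasets in layer $-1$.

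Every server constraint in (2) is now an equality. The auxiliary vertices only impose extra equations, and they will be discarded at the end.

*Step 3: Removing short cycles.* Call a non-backtracking walk *descending* if it starts at a dataset and leaves servers only along charged edges. The charged edges form a forest and stay within layers. Every uncharged step of a descending walk lowers the layer. Hence the lengths of descending walks are bounded by some $\Lambda$, and the same bound holds in every cover.

Finite graphs have finite covers of arbitrarily large girth [12]. Take one with girth greater than $2\Lambda$, and then take the cover from Lemma 2. Call the result $G$. It has $K'$ datasets in all. Its genuine part uses $c(h+1)$ copies of $\mathcal S_0$ and has $K_0=chB_0$ datasets, where $c$ now denotes the degree of the combined cover.

Given $\mathbf D\in\mathbb C^{L\times K'}$, call $(U_n)_n$ a *weak solution* if
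$$
\dim\Big(\mathbb C\mathbf d_k+\sum_{n\sim k}U_n\Big)\le\gamma(k)\qquad\text{for all }k. \tag{3}
$$
It is *degenerate at $k$* if $\dim\sum_{n\sim k}U_n<\min\{L,\gamma(k)\}$. A weak solution that is nowhere degenerate satisfies (1).

Both (3) and degeneracy are Zariski closed conditions, and Grassmannians are projective. The demands that have a weak solution therefore form a Zariski closed set. By Lemma 2 this set has nonempty interior, so every demand has a weak solution.

Likewise, the set $\mathcal Z_k$ of demands having a weak solution degenerate at $k$ is Zariski closed and $GL_L$-invariant. Put $\mathcal Z=\bigcup_k\mathcal Z_k$. Then
$$
\text{every demand outside }\mathcal Z\text{ is served by }G. \tag{4}
$$

To find demands outside $\mathcal Z$, identify $\mathbb C^L$ with the polynomials in $z$ of degree less than $L$. Let $\mathcal O_p(a)$ be the space of multiples of $(z-a)^{L-p}$, and let $\mathcal O_p(\infty)$ be the space of polynomials of degree less than $p$. Both have dimension $p$.

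Let $\mathrm{Wr}(U)$ be the Wronskian of a basis of $U$. It is a nonzero polynomial, defined up to a scalar. It varies continuously with $U$ and commutes with affine substitutions.

**Lemma 3.** Let $U\in\mathrm{Gr}(\gamma,L)$ and $0\le e\le L-\gamma$.

1. If $\deg\mathrm{Wr}(U)\le e$, then $U\subseteq\mathcal O_{\gamma+e}(\infty)$.
2. If $\mathrm{Wr}(U)$ vanishes at $a$ to order at least $\gamma(L-\gamma)-e$, then $U\subseteq\mathcal O_{\gamma+e}(a)$.
3. If the points $a_i\in\mathbb C\cup\{\infty\}$ are distinct and $\sum_ip_i=L$, then $\mathbb C^L=\bigoplus_i\mathcal O_{p_i}(a_i)$.

*Proof.* Take a basis of $U$ with degrees $b_1<\dots<b_\gamma$. Its Wronskian has degree $\sum_i(b_i-i+1)\ge b_\gamma-\gamma+1$. This gives part 1.

Next take a basis with vanishing orders $o_1<\dots<o_\gamma\le L-1$ at $a$. Its Wronskian has order $\sum_i(o_i-i+1)\le o_1+(\gamma-1)(L-\gamma)$ there. This gives part 2.

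For part 3, suppose a linear functional $\xi$ annihilates all the spaces. Put $u(x)=\xi((z-x)^{L-1})$. Then $u$ vanishes to order at least $p_i$ at each finite $a_i$. Its degree is at most $L-1$, and at most $L-1-p_i$ if $a_i=\infty$. Thus $u=0$, and so $\xi=0$. ∎

**Lemma 4.** There are numbers $x_k\in\mathbb C$ such that the demand with columns $\mathbf d_k=(z-x_k)^{L-1}$ lies outside $\mathcal Z$.

*Proof.* A finite union of proper Zariski closed sets does not cover $\mathbb C^{K'}$. So it suffices to avoid $\mathcal Z_r$ for one fixed dataset $r$.

By the girth condition, the descending walks from $r$ form a subtree of $G$ rooted at $r$. The children of a dataset are all its servers other than its parent. The children of a server are its neighbors along charged edges, other than its parent.

Let $\eta>0$ and $x_r=0$. If vertex $v$ has depth $j$, give its $i$-th child the center $x_v+i\eta^j$, for $i=1,2,\dots$. Put $x_k=0$ outside the tree. The *local coordinate* $y$ at $v$ is defined by $z=x_v+\eta^jy$. In this coordinate the children lie at $1,2,\dots$. If $v$ is a dataset, its column spans $\mathcal O_1(0)$.

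Suppose that for every $\eta>0$ there is a weak solution degenerate at $r$. By compactness, there is a sequence $\eta\to0$ along which each $U_n$, written in the local coordinate at each tree vertex $v$, converges to a subspace $U_n^v$. If $v'$ is the $i$-th child of $v$, then
$$
\operatorname{ord}_{y=i}\mathrm{Wr}(U_n^v)\ge\deg\mathrm{Wr}(U_n^{v'}). \tag{5}
$$
Indeed, the two coordinates satisfy $y=i+\eta y'$. Every root that stays bounded in $y'$ tends to $i$ in $y$.

For a tree edge $f$ between server $n$ and dataset $k$, put $p_f=\gamma_n+e_f$. We prove two claims together, by induction from the leaves.

- *Claim 1:* If $k$ is a child of $n$, then $\deg\mathrm{Wr}(U_n^k)\ge e_f$.
- *Claim 2:* If $n$ is the $i$-th child of $k$, then $U_n^k\subseteq\mathcal O_{p_f}(i)$.

For Claim 2, Step 2 shows that the edges from $n$ to its children have total charge $\gamma_n(L-\gamma_n)-e_f$. By Claim 1 and (5), $\mathrm{Wr}(U_n^n)$ has at least this many roots. Apply (5) once more, and then Lemma 3(2).

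For Claim 1, we have $e_f>0$. Hence $\delta_k>0$, and the numbers $p_{f'}$ over the edges at $k$ sum to exactly $L$. If the claim fails, Lemma 3(1) gives $U_n^k\subseteq\mathcal O_{p_f-1}(\infty)$. The column spans $\mathcal O_1(0)$, and Claim 2 locates the subspaces of the children of $k$.

By Lemma 3(3), the column and all these limiting subspaces are linearly independent. They are then also independent for small $\eta$, which contradicts (3). This proves Claim 1.

Finally, apply Claim 2 at the root. If $\delta_r>0$, the numbers $p_f$ sum to $L$, so the subspaces $U_n^r$ are independent. If $\delta_r=0$, they equal the spaces $\mathcal O_{\gamma_n}(i)$, which span $\mathbb C^L$ by Lemma 3(3). In both cases the solution is nondegenerate at $r$ for small $\eta$, a contradiction. ∎

**Lemma 5.** There is a number $K_1$ such that every list of $K_1$ vectors in $\mathbb C^L$ contains $K_0$ vectors that, in some order, are served by the genuine part of $G$.

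*Proof.* Let $Y\subseteq\mathbb C^L$ be an irreducible variety. We first show that a nonempty Zariski open subset of $Y^{K_0}$ is served.

Choose a complement $V$ to the span of $Y$. The variety $\hat Y=Y+V$ is irreducible and spans $\mathbb C^L$. A local chart at a smooth point of $\hat Y$ therefore contains $L$ independent vectors. Join their parameters by a path in the chart, and approximate that path by a polynomial one. This gives a holomorphic arc $\alpha$ in $\hat Y$ with linearly independent coordinates.

At some $s_0$, the derivatives $\alpha^{(i)}(s_0)$, $0\le i<L$, form a basis. In the rescaled basis $\eta^i\alpha^{(i)}(s_0)/i!$, Taylor's formula gives
$$
\alpha(s_0+\eta x)\longrightarrow(1,x,\dots,x^{L-1})\qquad(\eta\to0).
$$
The limiting curve is linearly equivalent to $x\mapsto(z-x)^{L-1}$. Since $\mathcal Z$ is closed and $GL_L$-invariant, Lemma 4 gives a tuple in $\hat Y^{K'}\setminus\mathcal Z$.

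Fix the auxiliary columns of this tuple and the $V$-components of its genuine columns. The choices of $Y$-components that avoid $\mathcal Z$ form a nonempty Zariski open subset of $Y^{K_0}$. For such a choice, apply (4), discard the auxiliary vertices, and project along $V$. Genuine datasets have only genuine neighbors, so this serves the chosen tuple.

Now suppose that there are arbitrarily long lists with no served tuple. Being served is a first-order condition on the entries. An ultrapower of $\mathbb C$ over $\mathbb N$ therefore contains an infinite such list. This ultrapower is algebraically closed, of characteristic zero and of the cardinality of the continuum, so it is isomorphic to $\mathbb C$. Hence an infinite such list exists over $\mathbb C$.

Choose a minimal Zariski closed set $Y$ that contains infinitely many terms of the list. Then $Y$ is irreducible, and each proper closed subset of $Y$ contains only finitely many terms. By the first part, there is a polynomial $P$, not identically zero on $Y^{K_0}$, such that all tuples there with $P\ne0$ are served. Substitute terms of the list that lie in $Y$ into $P$, one at a time and with distinct indices. At each step, only finitely many choices make $P$ vanish identically. We end with a served tuple, a contradiction. ∎

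To finish, use Lemma 5 repeatedly to remove and serve $K_0$ columns, until fewer than $K_1$ remain. The number of copies of $\mathcal S_0$ used is at most
$$
\frac{K(h+1)}{hB_0}\le\Big(1-\frac{\varepsilon}{2}\Big)t .
$$
For large $t$, the unused servers can forward the remaining subfunctions. This completes the proof of Theorem 1. ∎

**Example 2.** Let $L=5$ and $M=12$. With $\gamma=2$, [1, Theorem 7] attains rate $K/3$ using $K/5$ servers. By Example 1 and Theorem 1, $(1+o(1))K/6$ servers attain rate $(1+o(1))K/3$ for every complex demand.

## IV. Converses and Optimality

### A. The Cutting Bound

**Theorem 2.** Let $K>B(\mathcal S)$. Over $\mathbb R$ or $\mathbb C$, the demands served by $\mathcal S$ have measure zero. Over $\mathbb F_q$, they form a fraction at most
$$
2^{LN}K^{\sum_nM_n}\,q^{\,B(\mathcal S)-K} \tag{6}
$$
of all demands. In particular, $K^*(\mathcal S)\le B(\mathcal S)$ over $\mathbb R$, $\mathbb C$ and all sufficiently large finite fields.

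*Proof.* We may assume $|\mathcal M_n|=\min\{K,M_n\}$, which leaves at most $K^{\sum_nM_n}$ assignments. Fix one.

Relax the dataset equalities in (2) to upper bounds, and maximize the total charge. This is a maximum-flow problem, so it has an integer optimum. Let $s$ be its shortfall from $\sum_k\delta_k$. Deleting the at most $s$ unsaturated datasets leaves a graph with a charging. Hence $s\ge K-B(\mathcal S)$, by Lemma 1.

By the max-flow min-cut theorem, some set $\mathcal K$ of datasets, with neighborhood $\mathcal N$, satisfies
$$
\sum_{k\in\mathcal K}\delta_k-\sum_{n\in\mathcal N}\gamma_n(L-\gamma_n)\ge s .
$$
We may assume that $\delta_k>0$ on $\mathcal K$.

Consider a demand satisfying (1). Each $U_n$ has a basis matrix with the identity in some $\gamma_n$ rows. There are at most $2^{LN}$ choices of these rows in total. Once they are fixed, the demand is a polynomial function, with integer coefficients, of:

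- the other $\gamma_n(L-\gamma_n)$ basis entries, for each $n\in\mathcal N$;
- the $\gamma(k)=L-\delta_k$ coefficients that express $\mathbf d_k$, for each $k\in\mathcal K$;
- the $L$ entries of each other column.

These are at most $LK-s$ parameters. The image therefore has measure zero over $\mathbb R$ or $\mathbb C$, and has at most $q^{LK-s}$ elements over $\mathbb F_q$. Summing over all choices proves the theorem. ∎

**Remark 1.** Whenever an assignment has no charging, the same proof gives $s\ge1$. Any $LK$ integer polynomials in fewer than $LK$ variables are algebraically dependent. So a nonzero integer polynomial vanishes on all demands served with that assignment, over every field.

**Corollary 1.** For fixed $L$ and bounded $M_n$, we have $K^*(\mathcal S)=(1-o(1))B(\mathcal S)$ over $\mathbb C$ as $N\to\infty$.

### B. A Stronger Converse over Some Prime Fields

The schemes of [1] solve linear equations and work over every field. Ours solve nonlinear equations. The next theorem shows that the resulting dependence on the field cannot be avoided.

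**Theorem 3.** Let $L=5$. Let $\mathcal S_t$ have $t$ *large* servers with $(M_n,\gamma_n)=(6,2)$ and $6t$ *small* servers with $(M_n,\gamma_n)=(3,2)$. Then $B(\mathcal S_t)=18t$. For every $t\ge1$, there are infinitely many primes $q$ such that, over $\mathbb F_q$,
$$
K^*(\mathcal S_t)\le\tfrac{539}{540}\,B(\mathcal S_t).
$$

A *pattern* is a set $\tau=\{\tau_1,\dots,\tau_6\}$ of six disjoint triples in $[K]$. Its *solutions* are the subspaces $U\in\mathrm{Gr}(2,5)$ with
$$
\det[\,U\mid\mathbf D_{\tau_i}\,]=0\qquad\text{for all }i\in[6]. \tag{7}
$$
Here $U$ stands for a basis matrix, and $\mathbf D_{\tau_i}$ consists of the columns in $\tau_i$.

This is the classical problem of lines meeting six planes in projective 4-space. For general complex data, the intersection is transverse [13] and has five points. The monodromy group of these five points contains the alternating group $A_5$ [14].

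**Lemma 6.** Let $K\ge18$, and let $P$ be a nonzero integer polynomial in the entries of $\mathbf D$. For infinitely many primes $q$, there is a $\mathbf D\in\mathbb F_q^{5\times K}$ such that $P(\mathbf D)\ne0$ and no pattern has a solution over $\mathbb F_q$.

*Proof.* Let $\Gamma$ be the joint monodromy group of all patterns over $\mathbb C$. Let $\Gamma_{\tau'}$ be the normal subgroup that fixes every solution of $\tau'$. We claim that $\Gamma_{\tau'}$ acts nontrivially on the solutions of each $\tau\ne\tau'$.

There are indices $a,b$ in different triples of $\tau$ such that replacing $\mathbf d_a$ by $\mathbf d_a+s\mathbf d_b$ leaves the equations of $\tau'$ unchanged. If $\tau$ uses an index that $\tau'$ does not, take it as $a$. Otherwise, take $a$ and $b$ from a triple of $\tau'$ that $\tau$ splits.

For general $\mathbf D$, the five equations of $\tau$ not involving $a$ define a smooth curve $E$ [13]. It is connected, being a complete intersection of ample divisors. It has genus one by adjunction, since $\mathrm{Gr}(2,5)$ has canonical class $-5$ times the hyperplane class.

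Write the remaining triple as $\{a,a',a''\}$, and put $\xi_U(\mathbf v)=\det[U\mid\mathbf v,\mathbf d_{a'},\mathbf d_{a''}]$. After the replacement, the solutions of $\tau$ include the fiber over $s$ of the rational function
$$
U\longmapsto-\xi_U(\mathbf d_a)/\xi_U(\mathbf d_b)\qquad\text{on }E.
$$

This function is nonconstant. To see this, fix distinct $U,U'\in E$. The curve depends only on the spans of its five triples, so we may take $\mathbf d_b\notin U\cup U'$. For general $\mathbf d_{a'}$ and $\mathbf d_{a''}$, the forms $\xi_U$ and $\xi_{U'}$ are not proportional, and both are nonzero at $\mathbf d_b$. A general $\mathbf d_a$ then gives different values at $U$ and $U'$.

A nonconstant rational function on an irreducible curve of genus one has degree at least two. Loops in $s$ permute its fiber transitively, and they fix the solutions of $\tau'$. This proves the claim.

By normality, the image of each $\Gamma_{\tau'}$ on the solutions of $\tau$ contains $A_5$. The commutator of two normal subgroups lies in their intersection, and $[A_5,A_5]=A_5$. So the image of $\bigcap_{\tau'\ne\tau}\Gamma_{\tau'}$ also contains $A_5$. Hence some $\sigma\in\Gamma$ acts as a 5-cycle for every pattern simultaneously.

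The group $\Gamma$ lies in the joint Galois group over $\mathbb Q(\mathbf D)$. Hilbert's irreducibility theorem [15] gives an integer matrix $\mathbf D$ with $P(\mathbf D)\neq0$, with five transverse solutions for each pattern, and with the same Galois action. Chebotarev's density theorem then gives infinitely many primes $q$ whose Frobenius is conjugate to $\sigma$.

For all but finitely many of these primes, $P(\mathbf D)\not\equiv0\pmod q$, and the solutions over $\overline{\mathbb F}_q$ are exactly the five distinct reductions. Frobenius fixes none of them. ∎

*Proof of Theorem 3.* The large and small rods have lengths 18 and 12, so the total length is $90t$. The cuts $(3,3,3,3,3,3)$ and $(5,5,2)$ waste nothing. Hence $B=18t$.

Put $K=\lfloor539t/30\rfloor+1$. Let $P$ be the product of the polynomials of Remark 1, over all assignments with no charging, and of one $3\times3$ minor for each triple of columns. Take $q$ and $\mathbf D$ from Lemma 6, and suppose that $\mathbf D$ is served. The assignment must have a charging, so Lemma 1 gives $K$ corresponding bins. Their waste is $\omega=90t-5K<t/6$.

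The only bins of length exactly 5 are $\{5\}$ and $\{3,2\}$. Call a piece *bad* if it is not in such a bin. An unused piece wastes at least 2. A bin with excess $x\ge1$ has at most $(5+x)/2\le3x$ pieces. So there are at most $3\omega$ bad pieces.

A small rod is cut as $(5,5,2)$, $(5,4,3)$ or $(4,4,4)$, and a 4 is always bad. Call a small rod *clean* if it has no bad piece. At least $6t-3\omega$ small rods are clean. Each is cut as $(5,5,2)$, with its 2 paired with a 3.

At most $3\omega$ of these 3's come from small rods. So at least $6t-6\omega>5t$ come from large rods. Some large rod therefore has all six of its pieces paired with clean small rods.

Each of these six small servers has two datasets that it holds alone, so its subspace is the span of their columns. Its third dataset is shared only with the large server. The three columns are independent. By (1), the subspace of the large server meets their span nontrivially. That subspace thus solves a pattern over $\mathbb F_q$, a contradiction. ∎

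## V. Tradeoff Between Rate and Number of Servers

Now let every server have capacity $M$. The loads may be chosen freely, even as a function of the demand, and servers may be idle. Put
$$
m=\min\{L,M\},\qquad g(\rho)=\frac{\rho(L+M-\rho)}{L}.
$$
The function $g$ is concave and strictly increasing on $[0,m]$, and $g(m)=M$.

Let $\kappa(\rho)$ be the supremum of $B(\mathcal S)/N$, over all $N$ and all systems with at most $N$ servers and total load at most $\rho N$. It is the value of a finite linear program. This program maximizes the number of bins subject to the balance equations of Section III, with at most one rod in total and total load at most $\rho$. Thus $\kappa$ is concave and piecewise linear.

**Theorem 4.** Fix $L$, $M$, $\rho\in[1,m]$ and $\varepsilon>0$. For large $N$, using $N$ servers and at most $\rho N$ transmissions, one can serve $\lfloor(\kappa(\rho)-\varepsilon)N\rfloor$ datasets, but not $\lceil(\kappa(\rho)+\varepsilon)N\rceil$. This holds for worst-case demands over $\mathbb C$. It also holds, with probability tending to one, for random demands over $\mathbb R$, $\mathbb C$, or $\mathbb F_q$ with $\log q/\log N\to\infty$. Moreover:

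1. We have $\kappa(\rho)\le g(\rho)$, with equality if $\rho$ is an integer dividing $L$ or if $\rho=m$.
2. If $M\le4L/3$, then $\kappa(\gamma)>g(\gamma)-1$ for every positive integer $\gamma\le\min\{M,L/2\}$.
3. If $M>L/2$, then $\kappa\le\psi$, where $\psi$ is the line through $(L/2,g(L/2))$ and $(m,M)$. For even $L$, equality holds on $[L/2,m]$.

*Proof.* For achievability, repeat a nearly optimal system and apply Theorem 1. For the converse, apply Theorem 2 to each of the at most $(L+1)^N$ load vectors. Over $\mathbb F_q$, the sum of the bounds (6) is at most $e^{O(N\log N)}q^{-\varepsilon N}$, which tends to zero.

*Part 1.* Comparing lengths gives $B\le\sum_ng(\gamma_n)\le Ng(\rho)$. If $\gamma\mid L$, cut each rod into $\gamma$ pieces of length $L$ and $M-\gamma$ pieces of length $\gamma$. This wastes nothing. If $\gamma=m$, all pieces have length $L$.

*Part 2.* Write $L=j\gamma+e$, where $j\ge2$ and $0\le e<\gamma$. We claim that $j\gamma(L-\gamma)\ge4Le/3$. For $j\ge3$, this follows from $j\gamma\ge3e$ and $L-\gamma\ge2L/3$. For $j=2$, the difference of the two sides is $\frac23(\gamma-e)(3\gamma+2e)$. Hence $Me\le j\gamma(L-\gamma)$, which is equivalent to $M/j\le g(\gamma)$.

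Take $j$ servers of load $\gamma$. Give each $\pi$ datasets of its own, and let $M-\pi$ further datasets be common to all of them. The number of datasets per server is $y(\pi)=\pi+(M-\pi)/j$. Charge the edges of the first kind $L-\gamma$, and those of the second kind $L/j-\gamma$. Then (2) holds exactly when $y(\pi)\le g(\gamma)$.

As $\pi$ runs from 0 to $M$, the value $y(\pi)$ rises from $M/j$ to $M$ in steps smaller than one. The largest admissible $\pi$ proves the bound.

*Part 3.* For $\mu\in[0,1]$, give a piece of length $L$ weight 1, and a piece of length $p<L$ weight $\mu p/L+(1-\mu)/2$. Every bin has weight at least one. A rod with load $\gamma<L$ has at most $\gamma$ pieces of length $L$, so its weight is at most
$$
w(\gamma)=\mu\,g(\gamma)+(1-\mu)\frac{M+\gamma}{2}.
$$
This function is concave. It satisfies $w(L/2)=g(L/2)$ and $w'(L/2)=\mu M/L+(1-\mu)/2$.

The slope of $\psi$ is $1/2$ if $M\le L$, and $M/L-1/2$ otherwise. In both cases we can choose $\mu$ so that $\psi$ is tangent to $w$, and then $w\le\psi$. An idle server has weight $0\le\psi(0)$, and a rod with load $L$ has weight $M=\psi(L)$. Summing over the servers gives $\kappa\le\psi$. For even $L$, part 1 and concavity give equality. ∎

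**Corollary 2.** Let $\gamma\le m$.

(a) Suppose that $\gamma\mid L$ and $(L+M-\gamma)\mid K$. Over $\mathbb R$, $\mathbb C$ and all sufficiently large finite fields, the scheme of [1, Theorem 7] has exactly the least worst-case rate for its number of servers.

(b) If $\gamma\nmid L$, that scheme is asymptotically suboptimal in every setting of Theorem 4.

*Proof.* In case (a), the scheme has $R=\gamma N$ and $K=Ng(\gamma)$. Any smaller rate gives $B<K$, and Theorem 2 applies.

In case (b), the last server of a block has load $\gamma'<\gamma$. Cut every rod of the block as in the proof of part 1. The block uses only $M-\gamma$ of that server's $M-\gamma'$ short pieces. The spare pieces of $L$ blocks fill at least one more bin. ∎

Let $\kappa_0(\rho)$ be the number of datasets per server obtained by time-sharing among the blocks of [1, Theorem 7], uncoded forwarding and idling. These schemes serve every demand over every field.

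**Theorem 5.** For all $L$, $M$ and $\rho\in[1,m]$,
$$
\kappa_0(\rho)\ \ge\ \frac{16+4\sqrt7}{27}\Big(1-\frac1{\max\{L,M\}}\Big)\kappa(\rho).
$$
The constant $(16+4\sqrt7)/27$ cannot be increased.

*Proof.* Let $\phi$ be the piecewise linear interpolant of $g$ at $m$ and at the points $L/j\le m$, $j\in[L]$. The block with $\gamma=\lceil L/j\rceil$ uses at most $j$ servers. Therefore
$$
\kappa_0(L/j)\ge\frac{L+M-L/j-1}{j}\ge\Big(1-\frac1{\max\{L,M\}}\Big)g(L/j).
$$
Also $\kappa_0(m)=M$. By concavity, $\kappa_0\ge(1-1/\max\{L,M\})\phi$.

Put $\lambda=(11-4\sqrt7)/27$. It remains to show that $\phi\ge(1-\lambda)\kappa$. At the nodes, and on $[L/2,m]$, Theorem 4 gives $\phi\ge\kappa$.

Elsewhere, $x=\rho/L$ lies between $a=1/(j+1)$ and $b=\min\{1/j,M/L\}$ for some $j\ge2$. There
$$
1-\frac{\phi}{g}=\frac{(x-a)(b-x)}{x(1+M/L-x)}\le\frac{(x-a)(b-x)}{x(1+b-x)}. \tag{8}
$$
The last expression increases with $b$, so we may replace $b$ by $1/j$. For $j\ge3$, it is then at most $1/(4j^2(j+1))\le1/144<\lambda$. For $j=2$, the quadratic
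$$
\lambda x\big(\tfrac32-x\big)-\big(x-\tfrac13\big)\big(\tfrac12-x\big)
$$
has positive leading coefficient and discriminant $(81\lambda^2-66\lambda+1)/36=0$. So the last expression in (8) is at most $\lambda$, with equality at a point $x^*\approx0.4114$. Since $\kappa\le g$, the inequality follows.

For sharpness, let $L=2M\to\infty$ and $\gamma=\lfloor x^*L\rfloor$. Theorem 4(2) gives $\kappa(\gamma)>g(\gamma)-1$. A block of [1] with $j$ servers has average load $L/j$ and at most $g(L/j)$ datasets per server. By concavity, all these points lie on or below the secant of $g$ through $L/3$ and $L/2$. The same holds for uncoded forwarding and idling. Hence $\kappa_0(\gamma)\le(1-\lambda+o(1))g(\gamma)$. ∎

**Example 3.** The rate–server figure of [1] has $L=M=12$. At average load 5, time-sharing between $\gamma=4$ and $\gamma=6$ serves 94 datasets per 12 servers.

Each rod with load 5 has length 95. Cut ten rods into four 12's, seven 6's and one 5. Cut two rods into three 12's, four 6's and five 7's. The pieces fill 95 bins exactly, so $\kappa(5)=95/12$.

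## VI. Conclusions

For linear schemes without subpacketization, with fixed $L$ and bounded server capacities, the cutting number gives the asymptotic number of datasets that can be served. This holds for all complex demands and for random demands over large fields, whether or not the servers are identical. For identical servers and large $\max\{L,M\}$, the time-shared schemes of [1] fall short of the optimal number of datasets by at most about 1.55%, and this limit is approached.

We have not made the threshold $N_0$ in Theorem 1 explicit, and the covers used in its proof are very large. The exact worst-case limit over $\mathbb R$ and over large finite fields also remains open. For identical servers it lies between $\kappa_0$ and $\kappa$. For heterogeneous servers over finite fields, Theorem 3 shows that it is not always the cutting number.
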